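# Exact Partial Beliefs in Distributed Inference with Optimal Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

Nodes in a distributed system must often act before inference has converged, or after other nodes have failed. The robust message passing algorithm of Paskin and Guestrin gives such nodes approximate posteriors, which may assume independencies that the model does not have. We present an algorithm for discrete and Gaussian models whose beliefs are exact posteriors at all times, under arbitrary message loss, node failure, and change of topology. Any connected set of surviving nodes converges to the posterior given its measurements. Each sensor stores $O(\sigma q^2)$ numbers, where $q$ is the number of states (or the dimension) of a clique, and $\sigma\le\log_2(n+1)$ is the Strahler number of the model's $n$-clique junction tree. We prove that this storage is optimal up to a constant factor on every tree. For discrete models we also prove matching bounds in bits, for inverse-polynomially small error.

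## 1 Introduction

A sensor network or a team of robots can rarely wait for inference to finish. Links drop messages, batteries run out, and the network may split into pieces that never reconnect. It therefore matters what a node's belief means when only part of the network has been heard from. Paskin and Guestrin [1] proposed three requirements:

**Property 1 (Local Correctness).** *A node that has heard nothing knows the posterior of its query variables given its own measurements.*

**Property 2 (Global Correctness).** *At convergence, each node knows this posterior given all measurements.*

**Property 3 (Partial Correctness).** *At intermediate times, each node knows this posterior given the measurements incorporated so far.*

We add a fourth, which also rules out algorithms that meet Property 3 by incorporating nothing until the whole model is available:

**Property 4 (Survivor Correctness).** *Whichever nodes fail, each connected set of survivors converges to the posteriors given its own measurements.*

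These properties are easy to obtain if every node stores the whole model, but that does not scale. The algorithm of [1] stores only local marginals. It has Properties 1 and 2 and a relaxation of Property 3: when the network junction tree is valid, a partial belief is exact for a Kullback–Leibler projection of the model onto some set of conditional independencies [1, Proposition 6]. When the tree is invalid, the belief need not come from any fixed approximate model. Later work that we know of leaves this gap open. Funiak et al. [3] extend the approach to approximate filtering. Dagan and Ahmed [4] give an exact fusion rule in which each agent holds a distribution over the entire state, and an approximate rule for agents that hold less.

In this paper we obtain all four properties with small storage, and we determine how much storage they require. Let the model's junction tree have $n$ cliques, each with $q$ states or of Gaussian dimension $q$. Let $\sigma$ be its Strahler number, which is $1$ for a chain and at most $\log_2(n+1)$ in general.

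- With $O(\sigma q^2)$ stored numbers per sensor, every belief is a posterior of the true model, even when the network tree is invalid (Theorem 1). For Gaussian models this is $O(\sigma)$ times the size of one clique marginal.
- This storage is optimal on every tree. In discrete models, accuracy $\varepsilon\le(nq)^{-C}$ takes $\Theta(\sigma q^2\log(1/\varepsilon))$ bits per sensor, where $C$ is an absolute constant (Theorems 2 and 3).
- For $L\ge4^{w+1}$ binary variables and treewidth $w$, the optimum is $\Theta(4^w\log L\,\log(1/\varepsilon))$ bits when $\varepsilon\le L^{-C}$ (Theorem 4). Thus exactness forces the $O(2^w)$ table size of [1] to be squared.

We draw on two earlier lines of work. Summaries of a tree segment by a table on its two ends appear in centralized data structures for inference [5, 6, 7], whose hierarchies have logarithmic depth even on a chain. Storing one record for each path of a path decomposition is a standard idea in distance labeling [8, 9], and our lower bound adapts an argument of Gavoille et al. [8] from edge lengths to stochastic matrices.

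## 2 The inference problem

The model is a rooted tree $T$ with $n$ vertices, called the external junction tree in [1]. We say *vertex* for $T$ and *node* for the network. Each vertex $v$ has a **state** $Y_v$, typically the joint value of the variables in a clique. The prior is given by the law of the root state and, for each other vertex, a kernel that draws its state from the state of its parent. When $u$ is an ancestor of $v$, we write $K_{u\to v}$ for the composition of the kernels from $u$ to $v$. A vertex counts as its own ancestor.

We treat two families, each described by $q\times q$ matrices $F_v$ that may be singular, with $q\ge2$.

- In a **discrete model**, each state takes $q$ values and $F_v$ is the transition matrix into $v$.
- In a **Gaussian model**, states are row vectors in $\mathbb R^q$, and $Y_v$ is the parent's state times $F_v$ plus an independent, possibly degenerate, Gaussian vector. Measurements are linear with nondegenerate Gaussian noise.

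Smaller states are padded. As in [1], each measurement depends on a single clique: sensor $k$ has a **home** vertex, and its measurement $M_k$ is drawn independently given the state there. We write $\overline m_J$ for the values observed by a set $J$ of sensors.

Node $i$ owns a nonempty set $S_i$ of sensors, and its query variables lie in their homes. This can always be arranged by adding sensors with constant measurements. Before deployment, each sensor receives a **label** computed from the model. By **storage** we mean the size of this label, not counting the sensor's identifier and its own measurement model. Arithmetic during inference is exact.

**Example 1 (a missing clique).** *Let $X_1=X_2=X_3=X_4$ be a fair bit, and let node $i$ hold the marginal of $\{X_i,X_{i+1}\}$ for $i=1,2,3$. Node 3 observes $X_4$ and node 2 fails. The algorithm of [1] treats the remaining cliques as independent, so node 1 keeps a uniform belief about $X_1$, although the posterior is a point mass. Replication is a costly remedy: on a long chain, the two end nodes would need all the clique marginals between them.* □

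## 3 The communication architecture

We use the architecture of [1, 2]. Each node $i$ maintains a set $n(i)$ of neighbors, and the nodes try to make these links form a spanning tree. They also exchange reachability sets. We apply the recursion of [1] to sensors in place of variables:
$$R_{ij}=S_i\cup\bigcup_{l\in n(i)\setminus\{j\}}R_{li}. \tag{1}$$
A network tree is **valid** if the links form a tree on some set of nodes and each $R_{ji}$ is the set of sensors on $j$'s side of the link $ij$.

An **execution** is any sequence of message computations, deliveries, losses, duplications, node failures, and changes to the neighbors and the sets $R_{ji}$. The links may contain cycles and the sets may be wrong. Delivered messages are not corrupted.

## 4 Exact inference from short labels

The algorithm rests on labels from which any set of sensors can recover its joint prior. We construct these first, and then show how to summarize measurements without losing exactness.

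### 4.1 Spines and landings

Give each leaf of $T$ the number $1$. If the largest number among the children of $v$ is $r$, give $v$ the number $r$ when exactly one child attains it, and $r+1$ otherwise. The **Strahler number** $\sigma$ is the number of the root [10]. By induction, $n\ge2^\sigma-1$.

**Definition 1.** *Each internal vertex selects a child with the largest number. The selected edges partition the vertices into downward paths called* **spines**. *A* **branch** *of a spine $\pi$ is the full subtree at a vertex off $\pi$ whose parent is on $\pi$. Anything in a branch of $\pi$ is* **below** *$\pi$. A vertex $v$* **lands** *on $\pi$ if the path from the root to $v$ meets $\pi$, and the last vertex of $\pi$ on this path is its* **landing** *on $\pi$. The landings of a sensor are those of its home.*

Every vertex is one of its own landings. We use three further facts.

- **(L1)** A vertex has at most $\sigma$ landings, because an unselected child has a smaller number than its parent.
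- **(L2)** A landing of a landing of $v$ is a landing of $v$.
- **(L3)** The lowest common ancestor of $u$ and $v$ is a landing of one of them, because at most one of their root paths continues from it along its spine.

The **address** of a sensor consists of its identifier and the spine and position of each of its landings. All combinatorial tests below use only addresses, and the sets (1) are sent as sets of addresses.

### 4.2 Reparameterization of the prior

Consider a spine $v_0,\dots,v_\ell$, and put $F_t=F_{v_t}$. If these matrices were invertible, $v_t$ could store $F_1\cdots F_t$, and two vertices could recover the product between them by division. But adjacent cliques usually have singular matrices.

We therefore use the interval decomposition theorem [11, 12]: *for any finite sequence of linear maps between finite-dimensional spaces, there are bases in which every map has a $0/1$ matrix with at most one $1$ in each row and column.* The bases can be found by Gaussian elimination. Our spaces have equal dimension, so we can reorder the bases one after another to make these matrices diagonal. Hence
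$$F_t=U_{t-1}D_tU_t^{-1},$$
with $U_t$ invertible and $D_t$ diagonal with entries in $\{0,1\}$.

Let $z_t(r)$ count the indices $s\le t$ with $D_s(r,r)=0$. The **frame** of $v_t$ is $(U_t,z_t)$. For $s<t$,
$$F_{s+1}\cdots F_t=U_s\,\operatorname{diag}\big(\mathbf 1[z_s(r)=z_t(r)]\big)_{r\le q}\,U_t^{-1}. \tag{2}$$

### 4.3 Distribution of the model

**Definition 2.** *The* **card** *of a vertex $v$ contains its spine, position, frame, and prior marginal. If the top of its spine has a parent $p$, the card also names $p$ and contains $K_{p\to v}$. The label of a sensor consists of the cards of its landings.*

**Proposition 1.** *A label has $O(\sigma q^2)$ numbers. Suppose $u$ is a proper ancestor of $v$ that is either on $v$'s spine or the parent of its top. Then $K_{u\to v}$ can be computed from the cards of $u$ and $v$ in $O(q^3)$ operations.*

*Proof.* The size follows from (L1). In the second case the kernel is stored. In the first, (2) gives the product $F$ of the matrices from $u$ to $v$, which is the kernel in a discrete model. In a Gaussian model, the kernel sends $y$ to $\mathcal N(\mu_v+(y-\mu_u)F,\ \Sigma_v-F^\top\Sigma_uF)$, and the marginal means $\mu$ and covariances $\Sigma$ are on the cards. □

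### 4.4 Blocks

Blocks take the place of the prior/likelihood factors of [1].

**Definition 3.** *A* **block** *consists of a spine $\pi$, a nonempty set $J$ of sensors that land on $\pi$, and the table*
$$W(y_a,y_b)=\Pr\{\overline m_J,\ Y_b=y_b\mid Y_a=y_a\},$$
*where the* **ends** *$a$ and $b$ are the highest and lowest landings of $J$ on $\pi$. The block is* **long** *if $a\ne b$. Otherwise $W$ is just a likelihood of $y_a$. A block carries the addresses in $J$ and the cards of all landings of its ends.*

Each sensor starts with a **singleton block** on the spine of its home, whose table is its own likelihood. In a Gaussian model, a table is stored as a log-quadratic likelihood of $y_a$ and a linear Gaussian kernel for $Y_b$ given $y_a$ and $\overline m_J$. Sums are then integrals, evaluated by Kalman filter steps. In both families a table has $O(q^2)$ numbers, and each elementary operation costs $O(q^3)$.

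A block has summed out part of the tree, so evidence can no longer be attached there. The next definition records this restriction.

**Definition 4.** *The* **branches of a block** *are the branches of $\pi$ containing the home of a sensor in $J$. Its* **shadow** *consists of $J$, the sensors with homes in these branches, and, if the block is long, the sensors that land in the segment $[a,b]$. Two blocks are* **compatible** *if neither has a sensor in the other's shadow.*

**Proposition 2 (merging).** *Let $\Phi$ be a nonempty set of pairwise compatible blocks whose spines are equal to or below $\pi$. Let $J$ be the union of their sensor sets, with highest and lowest landings $a,b$ on $\pi$. Let $Z$ consist of those landings of the blocks' ends that are on or below $\pi$. For $z\in Z\setminus\{a\}$, let $z^-$ be its nearest proper ancestor in $Z$. Then*
$$\Pr\{\overline m_J,\ Y_Z=y_Z\mid Y_a=y_a\}=\prod_{\beta\in\Phi}W_\beta(y_{a_\beta},y_{b_\beta})\prod_{z}K_{z^-\to z}(y_{z^-},y_z), \tag{3}$$
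*where $z$ ranges over the vertices of $Z\setminus\{a\}$ that are not lower ends of long blocks. All factors in (3), and the block with spine $\pi$ and sensor set $J$, can be computed from $\Phi$ in $O(q^3(|Z|+|\Phi|))$ operations.*

*Proof.* By (L2), a vertex that $\beta$ contributes to $Z$ is a landing of a sensor of $\beta$. A block on $\pi$ contributes its ends. The sensors of a block below $\pi$ all have the same landing on $\pi$, and the block contributes it. Hence $a,b\in Z$, and $a$ is an ancestor of all of $Z$.

By (L2) and (L3), $Z$ is closed under lowest common ancestors. The paths from $z^-$ to $z$ therefore have disjoint interiors and make up the subtree spanned by $Z$. If $z$ is below $\pi$, the parent of the top of its spine is in $Z$. So Proposition 1 applies to every pair $z^-,z$.

Compatibility has two consequences.

1. A branch of $\beta$ contains no home from another block. It therefore contains no vertex of $Z$, since the vertices contributed by $\beta$ are on or above its spine, and the others are ancestors of homes from other blocks. Branches of different blocks are disjoint, since two full subtrees that meet are nested.
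2. If $\beta$ is long, no sensor of another block lands in $[a_\beta,b_\beta]$. In particular $b_\beta^-=a_\beta$.

The left side of (3) is the product of the kernels in the subtree at $a$ and the likelihoods of $J$, summed over the states outside $Z$. Vertices that are not ancestors of a home from $J$ sum to one. Each remaining vertex lies in the subtree spanned by $Z$ or in a branch of a block. By the first consequence, we can sum out these branches separately. The evidence of $\beta$ then consists of functions at its landings in $[a_\beta,b_\beta]$.

If $\beta$ is not long, their product is $W_\beta$. If $\beta$ is long, the second consequence shows that no other evidence is attached to its segment, so summing out the interior gives $W_\beta$. The interiors of all other paths carry no evidence, and summing them out gives the kernels $K_{z^-\to z}$. This proves (3).

To obtain the new table, eliminate the vertices of $Z$ below $\pi$ from the leaves upward, and then those strictly between $a$ and $b$. Each step involves tables on at most two states. The required cards are present by (L2). □

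### 4.5 Spine message passing

A sender should merge blocks while leaving room for the set $R$ of sensors on the recipient's side.

**Definition 5.** *Given $R$, a spine is* **open** *if it contains the root or some sensor of $R$ lands on it. For $k\notin R$, let $\pi(k)$ be the lowest open spine on which $k$ lands, and let $e(k)$ be that landing. Sensors $k,k'\notin R$ are in the same* **class** *if $\pi(k)=\pi(k')$ and either $e(k)=e(k')$ or no sensor of $R$ lands in the closed segment between them.*

This is an equivalence relation. Each class belongs to one open spine, and corresponds either to a landing of $R$ or to a maximal segment without such landings.

**Proposition 3.** *(a) If a block's shadow misses $R$, its sensors lie in one class, and its spine is equal to or below the spine of that class. (b) If a block's sensors lie in one class and its spine is the spine of that class, then its shadow lies in the class.*

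*Proof.* (a) The block's branches contain no home from $R$, and hence no open spine. If its spine $\pi$ is open, then $\pi(k)=\pi$ for all its sensors, and either $a=b$ or no sensor of $R$ lands in $[a,b]$. If $\pi$ is not open, then $\pi(k)$ is above $\pi$, where all its sensors have identical landings.

(b) Let $k$ be a sensor of the block with its home in a branch of $\pi=\pi(k)$. That branch contains no home from $R$, since otherwise its top spine would be a lower open spine on which $k$ lands. So every sensor $k'$ in the branch has $\pi(k')=\pi$ and $e(k')=e(k)$. If the block is long, no sensor of $R$ lands in $[a,b]$. Every sensor $k'$ landing there then has $\pi(k')=\pi$ and belongs to the class. □

We can now state the algorithm. Each node retains the last message received from each current neighbor. To **collect** a set of messages, it starts with its singleton blocks and scans the received blocks in any fixed order, keeping each one that is compatible with all those already kept.

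**Message from $i$ to $j$.**

1. Collect the messages from neighbors other than $j$.
2. Discard each block whose shadow meets $R=R_{ji}$.
3. For each class, merge its blocks onto its spine. Send the resulting blocks, including each card once.

**Belief of $i$.** Collect all retained messages. Form (3) with $\pi$ the spine of the root, multiply by the marginal of $Y_a$ from its card, and normalize.

The belief is a tree-structured distribution on $Y_Z$. Since $Z$ contains the homes of $S_i$, it covers the node's query variables.

**Proposition 4 (message size).** *Let a message name the sensor set $J$. Suppose a set $X$ of $\kappa$ vertices meets every path in $T$ between a home from $J$ and a home from $R$. Then the message has at most $3(\kappa\sigma+1)$ blocks and $7(\kappa\sigma+1)$ cards.*

*Proof.* Let $E$ consist of the root and all landings of vertices in $X$, so that $|E|\le\kappa\sigma+1$. Consider a block of the message, with spine $\pi$. If $\pi$ is not the root's spine, the subtree at its top contains homes from both $J$ and $R$, and hence some $x\in X$. Thus $\pi$ meets $E$, and the block's landings above $\pi$ are landings of $x$. So every card in the message belongs to $E$ or to an end of a block.

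The spines meeting $E$ split into the vertices of $E$ and at most $2|E|$ maximal segments avoiding $E$. Such a segment, together with the branches hanging from it, is connected and misses $X$. If a sensor of $J$ lands in it, then no sensor of $R$ does. Each of these vertices and segments therefore contains $e(k)$, $k\in J$, for at most one class. This gives at most $3|E|$ blocks and $|E|+6|E|$ cards. □

Apart from addresses, a message thus has $O((\kappa\sigma+1)q^2)$ numbers. In a valid tree its addresses form a subset of $R_{ij}$, which the architecture already sends. As in [1], the network topology affects the number of tables but not their size.

### 4.6 Partial beliefs

**Theorem 1.** *For discrete and Gaussian models, spine message passing stores $O(\sigma q^2)$ numbers per sensor and has the following guarantees.*

*(a) At every time in every execution, the belief of node $i$ is the exact posterior given $\overline m_J$, for a set $J\supseteq S_i$ known to the node.*

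*(b) Suppose the retained messages, and recursively those used to compute them, were all computed in one valid network tree. Then none of these computations discards a block, whichever messages are missing. Each message names the sender's sensors and all sensors in the messages it was computed from, and $J$ consists of $S_i$ and all sensors named in the messages that $i$ holds.*

*(c) Suppose a set of survivors settles on a spanning tree, messages keep being recomputed and delivered on each link, and each old message eventually stops arriving. Then their beliefs eventually equal the posteriors given all their measurements.*

*Proof.* (a) The shadow of a singleton block is its own sensor, so a node's singleton blocks are compatible. Collecting preserves pairwise compatibility. By Proposition 3(a), every merge satisfies the hypotheses of Proposition 2. By induction on time, every block ever formed has the table required by Definition 3. Equation (3) and Bayes' rule give the claim.

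(b) By Proposition 3(b), the blocks of a message from $l$ to $i$ are pairwise compatible, and their shadows miss all sensors on $i$'s side of the link. By induction on time, their sensors are on $l$'s side. Hence blocks from different neighbors of $i$ are compatible with one another and with $i$'s singleton blocks, so collecting discards nothing.

When $i$ sends to $j\ne l$, the set $R_{ji}$ lies on $i$'s side of the link $li$, and it is disjoint from $S_i$. Step 2 therefore discards nothing either. Merging preserves the set of named sensors.

(c) Induction from the leaves of the spanning tree shows that (1) eventually gives the correct sets. A second such induction shows that each retained message is eventually computed, recursively, in this valid tree from messages of all the sender's other neighbors. Now apply (b). □

Properties 1–4 follow. While the tree is invalid, a node may set aside conflicting blocks. It then conditions on fewer measurements, and knows which ones.

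### 4.7 Labels of finite precision

The bases in (2) can be arbitrarily ill-conditioned, so they cannot simply be rounded. For discrete models we obtain frames that can be rounded by combining two known devices: Gaussian smoothing [13], and the intersection of forward and backward subspaces that defines covariant Lyapunov vectors [14]. Unmarked matrix norms are spectral norms.

**Proposition 5.** *Let $F_1,\dots,F_\ell$ be stochastic $q\times q$ matrices and $0<\eta<1$. There are strings of $O(q^2\log(\ell q/\eta))$ bits, indexed by $0,\dots,\ell$, such that strings $s<t$ determine $F_{s+1}\cdots F_t$ to within $\eta$ in each entry.*

*Proof.* Put $\delta=\eta/(4\ell q)$, $\rho=\delta/(2q\sqrt\ell)$ and $\lambda=4\ell q^{5/2}/\rho$. Let $G_t=F_t+\rho\Gamma_t$, where the $\Gamma_t$ have independent standard Gaussian entries. These matrices are almost surely invertible.

By Markov's inequality applied to $\sum_t\|\Gamma_t\|_F^2$, with probability at least $3/4$ all $\|G_t-F_t\|\le\delta$. Consecutive products of the $G_t$ then differ from those of the $F_t$ by at most $(1+\sqrt q\,\delta)^\ell-1\le\eta/2$ in the maximum row-sum norm. In particular, they have spectral norm at most $2\sqrt q$.

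For $1\le r\le q$, let $V_t^r$ be the span of the first $r$ columns of $G_{t+1}\cdots G_\ell$. Let $N_t^r$ be the null space of the first $r$ rows of $G_1\cdots G_t$. Then $G_tV_t^r=V_{t-1}^r$ and $G_tN_t^r=N_{t-1}^r$.

Fix $t\ge1$ and $r$. Choose $O$ with orthonormal columns spanning $V_t^r$, and $Q$ with orthonormal rows and null space $N_{t-1}^r$, both as functions of the matrices other than $G_t$. Given those matrices, $H=QG_tO$ is a fixed $r\times r$ matrix plus $\rho$ times a standard Gaussian matrix. If $\|H^{-1}\|>\lambda$, some column of $H$ is within $\sqrt r/\lambda$ of the span of the others. This has probability at most $r^{3/2}/(\rho\lambda)$. By a union bound, with probability at least $1/2$ both the earlier estimates and all the bounds $\|H^{-1}\|\le\lambda$ hold. Fix such an outcome.

The projections $P_t^r$ onto $V_t^r$ along $N_t^r$ exist and have norm at most $2\sqrt q\,\lambda$, because
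$$P_t^r=OH^{-1}QG_t,\qquad P_{t-1}^r=G_tOH^{-1}Q.$$
Set $P_t^0=0$, and note that $P_t^q=I$. The ranges increase with $r$ and the null spaces decrease, so $P_t^r-P_t^{r-1}$ is a projection of rank one. Write it as $u_{t,r}w_{t,r}^\top$, with $\|u_{t,r}\|=1$ and $\|w_{t,r}\|\le4\sqrt q\,\lambda$.

Since $G_tP_t^r=P_{t-1}^rG_t$, we have $G_tu_{t,r}=d_{t,r}u_{t-1,r}$ for scalars $d_{t,r}$. The case $r=q$ of the bound on $H$ gives $\|G_t^{-1}\|\le\lambda$, so $1/\lambda\le|d_{t,r}|\le2\sqrt q$. With $g_{t,r}=d_{1,r}\cdots d_{t,r}$,
$$G_{s+1}\cdots G_t=\sum_{r=1}^q\frac{g_{t,r}}{g_{s,r}}\,u_{s,r}w_{t,r}^\top .$$
Applying the left side to $u_{t,r}$ shows that each ratio is at most $2\sqrt q$ in absolute value.

String $t$ stores the vectors $u_{t,r},w_{t,r}$ in fixed point and the scalars $g_{t,r}$ in floating point. All three factors in each term are polynomially bounded in $\ell q/\eta$, so $O(\log(\ell q/\eta))$ digits make the rounding error at most $\eta/2$. The exponents have magnitude $O(\ell\log\lambda)$ and fit in the same order of bits. □

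Call a belief **$\varepsilon$-accurate** if its total variation distance from the exact posterior is at most $\varepsilon$ in expectation over the measurements. The execution is fixed independently of their values.

**Theorem 2.** *In a discrete model, for $0<\varepsilon<1$, labels of $O(\sigma q^2\log(nq/\varepsilon))$ bits give all the guarantees of Theorem 1 with $\varepsilon$-accurate beliefs.*

*Proof.* Let $\eta=\varepsilon/(2nq)$. Replace the frames by the strings of Proposition 5, and round the other probabilities on the cards to within $\eta$. After decoding a kernel or marginal, replace each row by a nearest probability vector in $\ell_1$. Its total variation error is at most $q\eta$.

The choice of blocks does not depend on measured values. Regard each computed table as a stochastic kernel from $Y_a$ to $(M_J,Y_b)$. We claim that its error in each row is at most $q\eta$ times the number of edges in the subtree spanned by $a$ and the homes of $J$. Singleton blocks have no error. Formula (3) composes stochastic kernels down a tree, so their errors at most add, and the proof of Proposition 2 shows that they account for disjoint sets of edges. Marginalizing does not increase the error, and the claim follows by induction.

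Including the marginal of $Y_a$, the computed joint law of $(M_J,Y_Z)$ has error at most $nq\eta=\varepsilon/2$. By the triangle inequality, the expected error after conditioning on $M_J$ is at most twice this. If the computed probability of the measurements is zero, the node may output any belief. □

## 5 Lower bounds

We now show that no algorithm with Property 4 can use asymptotically shorter labels. We need only the case of two survivors. They may exchange everything they hold, and they know the tree and the measurement models for free. Their beliefs may be arbitrary functions of their two labels and measurements.

### 5.1 A hard family of models

Fix $h\ge1$, and put
$$\alpha=\frac1{24hq},\qquad\gamma=\frac{\alpha}{24q^2},\qquad\tau=\frac{2\alpha}{3q}=\frac1{36hq^2}.$$
Let $\Pi$ have all entries $1/q$, and let $N=(1-\alpha)I+\alpha\Pi$. Index the complete binary tree of height $h$ by binary strings $x$. For each internal $x$, choose a symmetric matrix $\Delta_x$ with zero row sums and off-diagonal entries in $[0,\gamma]$. It has $q(q-1)/2$ free entries. At the leaves put $\Delta_x=0$. Define
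$$A_x=N^{h-|x|}+\Delta_x.$$
The root state is uniform, and the matrix on the edge from $x$ to its child $x'$ is $A_xA_{x'}^{-1}$.

**Proposition 6.** *The edge matrices are doubly stochastic, with off-diagonal entries in $[\tau,2\tau]$. Two leaves with lowest common ancestor $x$ have joint law $A_x^2/q$. Changing $\Delta_x$ by at least $\xi$ in some entry changes this law by at least $\xi/(2q)$ in total variation.*

*Proof.* We have $\|\Delta_x\|\le2q\gamma$, so $A_x\succeq I/2$. Therefore
$$\|A_xA_{x'}^{-1}-N\|=\|(\Delta_x-N\Delta_{x'})A_{x'}^{-1}\|\le8q\gamma=\frac{\alpha}{3q}.$$
The off-diagonal entries of $N$ are $\alpha/q$, which gives the stated range. Rows and columns sum to one because this holds for every $A_x$. The diagonal entries are then positive.

All states are uniform, and the product of the matrices from $x$ to any leaf under it telescopes to $A_x$. The joint law is thus $A_x^\top A_x/q=A_x^2/q$.

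Finally, let $A,A'\succeq I/2$ be symmetric and $D=A-A'$. Then $\langle A^2-A'^2,D\rangle=\langle AD+DA',D\rangle\ge\|D\|_F^2$. Hence $\|A^2-A'^2\|_F\ge\|D\|_F\ge\xi$, and the last claim follows. □

### 5.2 Optimality on every junction tree

**Theorem 3.** *Let $T$ be any rooted tree with $n\ge2$, and let $h=\max(\sigma-1,1)$. Place one node with one sensor at each vertex. Consider an algorithm that has Property 4 for all discrete, or all Gaussian, models on $T$ with the given $q$.*

*(a) In the discrete case, if labels have $B$ bits and beliefs need only be $\varepsilon$-accurate, then*
$$B\ge\frac{h\,q(q-1)}4\,\log_2\frac1{10^4hq^4\varepsilon}.$$

*(b) In either case, if beliefs are exact and labels are real vectors depending semialgebraically on the model, then some label has at least $h\,q(q-1)/4$ coordinates.*

Some regularity is needed in (b) to prevent packing many reals into one. The labels of §4.3 satisfy the condition, since Gaussian elimination computes them.

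*Proof.* A vertex with number $r\ge2$ has a descendant with two children of number $r-1$. So if $\sigma\ge2$, then $T$ contains a subdivision of the binary tree of height $h$. Place each edge matrix of §5.1 on the last edge of the corresponding path, and use identity matrices elsewhere. If $\sigma=1$, let the root and its child play the two leaves, joined by the matrix $A_\emptyset^2$. In both cases the pairs of leaves have the laws in Proposition 6.

(a) Each node queries its state. Its sensor reveals the state with probability $1/2$ and reports an erasure otherwise. Suppose only the leaves $u,v$ survive. With probability $1/4$, $M_u$ is erased and $M_v$ is not. Node $u$'s beliefs in these cases, together with the uniform law of $Y_v$, determine the joint law of $(Y_u,Y_v)$ to within $4\varepsilon$.

Choose the free entries of all the $\Delta_x$ independently and uniformly among the multiples of $17q\varepsilon$ in $[0,\gamma]$. By Proposition 6, distinct values of $\Delta_x$ give laws more than $8\varepsilon$ apart. Thus the labels of two leaves determine $\Delta_x$ at their lowest common ancestor $x$. Each $\Delta_x$ at an internal vertex has entropy
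$$\mathsf H_0\ge\frac{q(q-1)}2\log_2\frac{\gamma}{17q\varepsilon}\ge\frac{q(q-1)}2\log_2\frac1{10^4hq^4\varepsilon}.$$

We now use an entropy form of the pairing argument of [8]. For $x\in\{0,1\}^{h-j}$, let $\mathcal L_j(x)$ be the tuple of labels of the $2^j$ leaves whose strings end in $x$. Let $\Theta_j=(\Delta_z:|z|<j)$.

For $j\ge1$, the tuple $\mathcal L_j(x)$ consists of $\mathcal L_{j-1}(0x)$ and $\mathcal L_{j-1}(1x)$. It determines each $\Delta_z$ with $|z|=j-1$, through the leaves $z0x$ and $z1x$. Therefore
$$\begin{aligned}\mathsf H(\mathcal L_{j-1}(0x)\mid\Theta_{j-1})+\mathsf H(\mathcal L_{j-1}(1x)\mid\Theta_{j-1})&\ge\mathsf H(\mathcal L_j(x)\mid\Theta_{j-1})\\&=2^{j-1}\mathsf H_0+\mathsf H(\mathcal L_j(x)\mid\Theta_j).\end{aligned}\tag{4}$$
Put $s_j=\sum_x\mathsf H(\mathcal L_j(x)\mid\Theta_j)$. Summing (4) over $x$ gives $s_{j-1}\ge2^{h-1}\mathsf H_0+s_j$. Hence $2^hB\ge s_0\ge h2^{h-1}\mathsf H_0$, as required.

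(b) Let the free entries range over $(0,\gamma)$. In the discrete case, two leaf labels again determine $\Delta_x$.

In the Gaussian case, use the same edge matrices $F$ with centered noise of covariance $I-F^\top F$. This matrix is positive semidefinite because $F$ is doubly stochastic. Give the root the law $\mathcal N(0,I)$, and let each sensor add standard Gaussian noise to its state. Two leaves then have cross-covariance $A_x^2$. The posterior mean of $Y_u$ is $\overline m_u$ minus the first block of $\operatorname{Cov}(M_u,M_v)^{-1}$ applied to the measurements. It therefore reveals the first block row $(G,G')$ of this inverse. Since $G$ is positive definite and $GA_x^2+2G'=0$, the labels determine $A_x^2$, and hence $\Delta_x$.

On some nonempty open set of parameters, all labels are continuously differentiable, and every tuple of labels and matrices $\Delta_x$ has a Jacobian of constant rank. Let $\mathsf H$ now denote this rank, and define $\mathsf H(f\mid g)=\mathsf H(f,g)-\mathsf H(g)$. This quantity is subadditive in $f$. By the constant rank theorem, appending to a tuple a function that it determines leaves its rank unchanged. So (4) holds with $\mathsf H_0=q(q-1)/2$, and the same summation finishes the proof. □

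Since $h\ge\sigma/2$, part (b) matches Theorem 1. Part (a) matches Theorem 2 whenever $\varepsilon\le(nq)^{-C}$, for a sufficiently large absolute constant $C$.

### 5.3 Optimality in the treewidth

A clique of $w+1$ binary variables has a marginal with $2^{w+1}$ entries, while its card has $O(4^w)$. Theorem 3 does not yet show that this gap is necessary, because an arbitrary transition between two $w$-bit states uses a clique of $2w$ variables. We close the gap by simulating such a transition one bit at a time.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds for $w\ge1$, $L\ge4^{w+1}$ and $\varepsilon\le L^{-C}$. For models with at most $L$ binary variables and a junction tree with cliques of at most $w+1$ variables, the optimal worst-case label size for $\varepsilon$-accurate Properties 1–4 is*
$$\Theta\big(4^w\log L\,\log(1/\varepsilon)\big)\text{ bits}.$$

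*Proof.* The upper bound is Theorem 2, applied to a junction tree with at most $L$ cliques and $2^{w+1}$ states per clique.

For the lower bound, take the family of §5.1 with $q=2^w$ and $h=\lfloor\frac12\log_2L\rfloor$. Identify the states with $\mathbb F_2^w$. Let $\Lambda$ be the shift-register matrix of a primitive polynomial of degree $w$ over $\mathbb F_2$. It drops the first bit and appends a linear function of the state. It satisfies $\Lambda^{q-1}=I$ and permutes the nonzero vectors in a single cycle. Thus, if $e$ is the last unit vector, the vectors $v_t=\Lambda^{-t}e$ for $1\le t\le q-1$ list all nonzero vectors.

Given numbers $\theta(y,y')\in[0,3\tau]$ for $y\ne y'$, run the process
$$x_t=\Lambda x_{t-1}+\xi_te,\qquad y_t=\Lambda^{-t}x_t,$$
where $\xi_t=1$ with probability $\theta(y_{t-1},y_{t-1}+v_t)$, and $\xi_t=0$ otherwise. Each step introduces one binary variable, whose parents are the $w$ bits in the register. Also $y_t=y_{t-1}+\xi_tv_t$, $y_0=x_0$ and $y_{q-1}=x_{q-1}$.

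The transition matrix from $x_0$ to $x_{q-1}$ is therefore
$$\prod_{t=1}^{q-1}(I+J_t)=I+\sum_tJ_t+E(\theta),$$
where row $y$ of $J_t$ has $\theta(y,y+v_t)$ in column $y+v_t$ and its negative on the diagonal. The off-diagonal part of $\sum_tJ_t$ is exactly $\theta$. Each $J_t$ has maximum row-sum norm at most $6\tau$, so each entry of $E(\theta)$ has absolute value at most
$$\exp(6q\tau)-1-6q\tau\le36q^2\tau^2\le\tau.$$

Let $F$ be an edge matrix of §5.1. Its off-diagonal entries lie in $[\tau,2\tau]$. The continuous map sending $\theta$ to the off-diagonal part of $F-E(\theta)$ therefore takes the box $[0,3\tau]^{q(q-1)}$ into itself. By Brouwer's theorem it has a fixed point. At this point the process has transition matrix $F$, since the off-diagonal entries agree and all rows sum to one.

Replace every edge of the binary tree by this process. The cliques formed by a register and its next bit, together with the root register, form a junction tree with cliques of size at most $w+1$. The number of variables is $w+(2^{h+1}-2)(q-1)\le2^{h+1}q\le L$.

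The leaf registers have the laws in Proposition 6, so the proof of Theorem 3(a) applies to sensors on these registers. Since $10^4hq^4\le L^{6}$, taking $C\ge12$ gives $B=\Omega(4^w\log L\,\log(1/\varepsilon))$. □

## 6 Conclusions

The independence approximations in robust message passing can be removed, along with the need for a valid network tree and for the survival of every prior factor. The storage cost is determined up to a constant on every junction tree: $\Theta(\sigma)$ matrices of size $q\times q$ per sensor. For discrete models of small treewidth these matrices are larger than the clique tables of [1], and Theorem 4 shows that the increase cannot be avoided.

Several questions remain. Our bounds in bits match for inverse-polynomially small error, and the optimal storage at constant error is open. Proposition 4 bounds communication, but we have not shown that bound to be optimal, and our messages can be longer than those of [1]. Finally, we have treated static discrete and Gaussian models. Filtering in dynamic models would require labels that can be updated as the model evolves.
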